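# A dimension-free limit on the curvature information in function values

Claude

*Autonomous unpublished manuscript*

**Abstract** Modified quasi-Newton equations, such as the one in the limited memory BFGS method of Biglari and Ebadian, use function values to sharpen curvature estimates. We bound what any such use of function values can gain. Consider the functions whose Hessian has a prescribed concave modulus of continuity, with or without prescribed uniform convexity bounds. On this class, adding function values to the stored gradients reduces the minimax error in estimating the Hessians at the stored points by at most an absolute constant factor. The constant does not depend on the dimension, the memory, the position of the points, the modulus or the norm that measures the error. For Lipschitz Hessians without convexity bounds, and for a linear functional of the current Hessian, the factor is at most 60. In one variable its best value is 2, which the equation of Biglari and Ebadian attains.

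**Keywords** Modified quasi-Newton equation · Limited memory method · Curvature approximation · Lower bound · Optimal recovery · Whitney extension

**Mathematics Subject Classification** 90C53 · 90C06 · 65D25

## 1 Introduction

This paper concerns the curvature information available to a quasi-Newton (QN) method for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ has gradient $g$ and continuous Hessian $G$, and $n$ is large.

The limited memory BFGS method [8] builds its Hessian approximation from the gradients at a few stored points. The function values at these points are also known, and many modified secant equations make use of them [3,5,12,15–17]. Biglari and Ebadian [2] place one such equation, derived from a fourth order tensor model, in the limited memory framework. They prove R-linear convergence on uniformly convex functions and report savings in their experiments. Their equation uses two function values and corrects one number per step. One may therefore hope for a gain that grows with the memory or the dimension when all stored values are used.

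Our main result excludes this whenever the Hessian is only known to have a given concave modulus of continuity, for example to be Lipschitz or Hölder continuous. Uniform convexity bounds may be imposed as well. For every finite set of points, every estimate of the Hessians from values and gradients has a worst-case error of at least $1/C$ times that of the best estimate from gradients alone, where $C$ is an absolute constant. The estimate may be nonlinear and may come from a tensor model of any order. The restriction on smoothness is necessary, since the statement fails when the third derivative is Hölder continuous.

The closest earlier work is in extension theory. With a constant that depends on $n$, the result can be deduced from the theorem of Whitney and Glaeser [6,14]. The classical constant grows exponentially in $n$, and Chang [4] reduced the growth to a polynomial for the spaces $C^m$. Such bounds say little about large-scale problems. Dimension-free extension is available for Lipschitz gradients [7,13], but Wells [13] showed that Whitney's theorem fails in Hilbert space at higher smoothness. We avoid extension altogether by flattening a function on its critical set through a variational formula.

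Section 2 defines the errors to be compared. The flattening theorem is proved in Sect. 3, and the lower bound is deduced from it in Sect. 4. Section 5 gives explicit constants for Lipschitz Hessians, and Sect. 6 concludes.

## 2 Derivation of the minimax errors

Vector norms are Euclidean, and matrices and higher derivatives carry the induced operator norms. We write $A\lesssim B$ when $A\le CB$ with an absolute constant $C$.

We first recall the two-point estimates. Let $s=x_k-x_{k-1}$, $y=g_k-g_{k-1}$ and

$$\theta=2(f_{k-1}-f_k)+(g_{k-1}+g_k)^Ts .$$

The curvature $s^TG_ks$ is estimated by $s^Ty+t\theta$. The ordinary secant equation has $t=0$, while $t=1$ in [12,15], $t=2$ in [2,3] and $t=3$ in [16,17]. If $G$ is Lipschitz continuous and $F(\tau)=f(x_{k-1}+\tau s)$, integration by parts gives

$$s^TG_ks-(s^Ty+t\theta)=\int_0^1\big(\tau+t(\tau^2-\tau)\big)F'''(\tau)\,d\tau. \tag{1}$$

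With Lipschitz constant 1, the error is thus at most $\|s\|^3/2$ for $t=0$ and at most $\|s\|^3/4$ for $t=2$. No estimate from the two gradients alone does better than $\|s\|^3/2$. Indeed, the functions

$$\pm\|s\|^3\Big(\frac{\tau^3}{6}-\frac{\tau^2}{4}\Big),\qquad \tau=\frac{s^T(x-x_{k-1})}{\|s\|^2}, \tag{2}$$

have zero gradient at both points and curvature $\pm\|s\|^3/2$ at $x_k$. Function values therefore gain at least a factor of two here.

We now pose the general comparison. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. It satisfies $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. For $h\in C^2(\mathbb R^n)$ put

$$[h]_\omega=\sup_{x\ne x'}\frac{\|\nabla^2h(x)-\nabla^2h(x')\|}{\omega(\|x-x'\|)} .$$

**Assumption 1** *The objective belongs to a class $\mathcal F$ of one of the following two kinds, where $\omega$ is a modulus.*

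*(a) All $f\in C^2(\mathbb R^n)$ with $[f]_\omega\le1$.*

*(b) All such $f$ that also satisfy $M_1I\preceq G(x)\preceq M_2I$ on $\mathbb R^n$, for given $0<M_1<M_2$.*

In both cases $\mathcal F=f_c+\mathcal H$, where

$$\mathcal H=\{h\in C^2(\mathbb R^n):\ [h]_\omega\le1,\ \|\nabla^2h\|\le\Delta\}$$

is convex and symmetric. In case (a), $f_c=0$ and $\Delta=\infty$. In case (b), $f_c=(M_1+M_2)\|x\|^2/4$ and $\Delta=(M_2-M_1)/2$.

Let $X$ be a nonempty finite set of stored points, and let $\hat x$ be any point, such as a candidate for the next iterate. The quantity to be estimated is

$$\Lambda(f)=\big((G(x))_{x\in X},\ g(\hat x),\ G(\hat x)\big).$$

The error is measured by an arbitrary seminorm $N$ on such tuples. Examples are the error in $s^TG_ks$, in $G_ks$, in $G_k$ under any matrix norm, or in a weighted sum of the Hessians at the stored points.

A *rule* is any map from data to tuples. Let $e_g$ be the infimum, over rules that receive the gradients on $X$, of the worst-case error on $\mathcal F$. Let $e_{fg}$ be the same infimum over rules that receive both values and gradients on $X$. Put

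$$\begin{aligned}d_g&=\sup\{N(\Lambda(h)):\ h\in\mathcal H,\ \nabla h=0\text{ on }X\},\\ d_{fg}&=\sup\{N(\Lambda(h)):\ h\in\mathcal H,\ h=0\text{ and }\nabla h=0\text{ on }X\}.\end{aligned}$$

The following reduction is standard in optimal recovery [9].

**Lemma 1** *For either kind of data, $d\le e\le2d$. If $N=|\ell|$ for a linear functional $\ell$, then $e=d$.*

*Proof* If $h\in\mathcal H$ has zero data, no rule distinguishes $f_c+h$ from $f_c-h$. Hence $e\ge d$. If $f,\hat f\in\mathcal F$ have the same data, then $(f-\hat f)/2$ belongs to $\mathcal H$ and has zero data. Returning $\Lambda(\hat f)$ for any consistent $\hat f$ therefore gives an error of at most $2d$. When $N=|\ell|$ and $d<\infty$, the consistent values of $\ell(\Lambda(f))$ form an interval of length at most $2d$, and its midpoint has error at most $d$. ∎

To compare $e_g$ with $e_{fg}$, we must remove the values of a function at its critical points without changing its Hessians there.

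## 3 Flattening property

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $n\ge1$, let $\omega$ be a modulus, and let $h\in C^2(\mathbb R^n)$ satisfy $[h]_\omega\le1$. Then there is $\psi\in C^2(\mathbb R^n)$ with $[\psi]_\omega\le C_0$ such that*

$$\psi=h,\qquad\nabla\psi=0,\qquad\nabla^2\psi=0\qquad\text{on } Z=\{x:\nabla h(x)=0\}.$$

The construction borrows the envelope of Moreau [10], and it ties the penalty to the step length as in cubic regularization [11]. The usual envelope is not suitable, because $\nabla^2h$ is indefinite and $\nabla^2h+bI$ may be singular. We use two copies of $h$ with opposite signs, coupled by a bilinear term. The linear system that results is invertible whatever the spectrum of $\nabla^2h$.

We begin by smoothing the modulus. Fix a smooth probability density $\zeta$ supported in $[1,2]$. The function $r\mapsto\int\omega(rt)\zeta(t)\,dt$ is a modulus, lies between $\omega$ and $2\omega$, and is smooth for $r>0$. Its derivatives can be estimated by moving them onto $\zeta$. At the cost of a factor 2 in $C_0$, we may thus assume that $\omega$ is smooth for $r>0$ and that

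$$0\le r\omega'(r)\le\omega(r),\qquad|\omega^{(j)}(r)|\lesssim r^{-j}\omega(r)\quad(j\le3). \tag{3}$$

For $p=(x,r)$ with $r>0$, write

$$\gamma=\nabla h(x),\quad A=\nabla^2h(x),\quad b=100\,\omega(r),\quad\rho=\|(A^2+b^2I)^{-1/2}\gamma\|.$$

Let $U$ be the open set of $p$ with $\rho<r/10$. For $u=(u',u'')\in\mathbb R^{2n}$, put $z=(v,w)=(u'-x,\,u''-x)$ and define

$$\Phi_a(p,u)=a\,h(u')-h(u'')+c(p,u),\qquad c(p,u)=b\,v^Tw,\qquad a\in\{1,2\}.$$

By (3) and the product rule, at all points with $\|z\|\le r$ we have

$$\|D^jc\|\lesssim r^{2-j}\omega(r),\qquad 0\le j\le3. \tag{4}$$

The stationary value of $\Phi_1$ will select a scale $r(x)$. The stationary value of $\Phi_2$ at that scale will be $\psi(x)$.

**Lemma 2** *For $p\in U$, the function $\Phi_a(p,\cdot)$ has exactly one stationary point $u_a(p)$ with $\|z\|\le r$. The map $u_a$ is $C^1$, and $\Psi_a(p)=\Phi_a(p,u_a(p))$ is $C^2$. With $W_a=\nabla^2_{uu}\Phi_a$, and with all terms evaluated at $(p,u_a(p))$,*

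$$\|W_a^{-1}\|\le1/\omega(r),\qquad\|Du_a\|\lesssim1, \tag{5}$$

$$D\Psi_a=c_p,\qquad D^2\Psi_a=c_{pp}-c_{pu}W_a^{-1}c_{up}. \tag{6}$$

*Moreover, $\Theta=\Psi_1/(br^2)$ satisfies*

$$0.97\,(\rho/r)^2\le\Theta\le1.03\,(\rho/r)^2,\qquad r\,\Theta_r\le-\Theta. \tag{7}$$

*Proof* The stationarity equation is $\gamma_a+K_az+R_a(z)=0$, where

$$\gamma_a=\begin{pmatrix}a\gamma\\-\gamma\end{pmatrix},\qquad K_a=\begin{pmatrix}aA&bI\\bI&-A\end{pmatrix},$$

and the remainder satisfies $R_a(0)=0$ and $\|DR_a(z)\|\le a\,\omega(r)$ for $\|z\|\le r$. In an eigenbasis of $A$, the matrix $K_a$ splits into $2\times2$ blocks. The block belonging to an eigenvalue $\lambda$ has inverse

$$\frac1{a\lambda^2+b^2}\begin{pmatrix}\lambda&b\\b&-a\lambda\end{pmatrix}, \tag{8}$$

whose Frobenius norm is at most $2(\lambda^2+b^2)^{-1/2}$. Hence $\|K_a^{-1}\|\le2/b$, and $z^0=-K_a^{-1}\gamma_a$ satisfies $\|z^0\|\le2\sqrt5\,\rho<r/2$.

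The map $z\mapsto z^0-K_a^{-1}R_a(z)$ has Lipschitz constant at most $1/25$ on the ball $\|z\|\le r$, and it maps this ball into its interior. Its unique fixed point gives $u_a(p)$ and satisfies $\|z\|\le\frac{25}{24}\|z^0\|$. Since $W_a=K_a+DR_a(z)$, we also have $\|W_a^{-1}\|\le\frac{25}{24}\cdot\frac2b\le1/\omega(r)$.

By the implicit function theorem and uniqueness, $u_a$ is $C^1$ and $Du_a=-W_a^{-1}c_{up}$. Together with (4), this proves (5). Stationarity gives $D\Psi_a=c_p(p,u_a(p))$. This is a $C^1$ function of $p$, and differentiating it proves (6).

Now let $a=1$. Both diagonal blocks of $K_1^2$ equal $A^2+b^2I$, and the other blocks vanish. Thus $\|z^0\|^2=2\rho^2$ and $\|z\|^2\le3\rho^2$. Let $Q(z)=\gamma_1^Tz+\frac12z^TK_1z$. By (8),

$$Q(z^0)=-\tfrac12\gamma_1^TK_1^{-1}\gamma_1=b\rho^2 .$$

Taylor's theorem gives $|\Psi_1-Q(z)|\le\frac12\omega(r)\|z\|^2$. In addition,

$$|Q(z)-Q(z^0)|=\tfrac12|R_1(z)^TK_1^{-1}R_1(z)|\le\tfrac12\omega(r)\|z\|^2 .$$

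Therefore $|\Psi_1-b\rho^2|\le3\omega(r)\rho^2=0.03\,b\rho^2$, which is the first part of (7).

Finally, (6) gives $\partial_r\Psi_1=b'v^Tw$, so that

$$r\,\Theta_r=\frac{rb'}{b}\Big(\frac{v^Tw}{r^2}-\Theta\Big)-2\Theta .$$

Here $0\le rb'/b\le1$ and $v^Tw\le\frac12\|z\|^2\le\frac32\rho^2\le2r^2\Theta$. The second part of (7) follows. ∎

*Proof of Theorem 1* If $Z$ is empty, take $\psi=0$. Otherwise we proceed in three steps.

*Step 1: the scale.* Fix $x\notin Z$. As $r$ increases, $\rho/r$ decreases continuously and strictly from $\infty$ to $0$. The values of $r$ with $(x,r)\in U$ therefore form a half-line. By (7), $\Theta$ decreases strictly on this half-line, exceeds $1/400$ near its left end, and tends to $0$. So there is a unique $r(x)$ with

$$\Theta(x,r(x))=1/400 .$$

By (3), (4), (6) and (7), we have $\|D\Theta\|\lesssim1/r$ on $U$, and $|\Theta_r|\ge1/(400r)$ at $(x,r(x))$. The implicit function theorem shows that $r(\cdot)$ is $C^2$ outside $Z$, with $\|\nabla r\|\lesssim1$.

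Let $\bar x\in Z$ and $d=\|x-\bar x\|$. Then $\|\gamma-A(x-\bar x)\|\le d\,\omega(d)$. If $r(x)\ge d$, it follows that $\rho\le d+d\,\omega(d)/b\le2d$ at $(x,r(x))$, whereas (7) gives $\rho\ge r(x)/25$. In every case, then,

$$r(x)\le50\operatorname{dist}(x,Z). \tag{9}$$

Set $r=0$ on $Z$. The function $r$ is now $L$-Lipschitz on $\mathbb R^n$ for an absolute constant $L\ge50$. This follows from the gradient bound on segments that miss $Z$, and from (9) on segments that meet $Z$. Define

$$\psi(x)=\Psi_2(x,r(x))\quad(x\notin Z),\qquad\psi(x)=h(x)\quad(x\in Z).$$

*Step 2: local estimates.* Fix $x_0\notin Z$ and put $r_0=r(x_0)$. Let $B$ be the closed ball with centre $x_0$ and radius $r_0/(2L)$. On $B$ we have $r_0/2\le r\le3r_0/2$, so $B$ misses $Z$. We claim that

$$\|\nabla\psi(x_0)\|\lesssim r_0\,\omega(r_0),\qquad\|\nabla^2\psi(x_0)\|\lesssim\omega(r_0), \tag{10}$$

$$\|\nabla^2\psi(x)-\nabla^2\psi(x_0)\|\lesssim\omega(\|x-x_0\|)\qquad(x\in B). \tag{11}$$

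The construction commutes with replacing $h$ by $h(r_0\,\cdot)/(r_0^2\omega(r_0))$ and $\omega$ by $\omega(r_0\,\cdot)/\omega(r_0)$. This replacement preserves (3), so we may assume that $r_0=\omega(r_0)=1$.

Call a scalar, vector or matrix function on $B$ *tame* if its norm is $\lesssim1$ and its increment between any $x,x'\in B$ has norm $\lesssim\omega(\|x-x'\|)$. Sums and products of a fixed number of tame functions are tame. Since $t\le\omega(t)$ for $t\le1$, a function whose norm and derivative are $\lesssim1$ is tame.

Evaluate all quantities at $p(x)=(x,r(x))$ and $u_a(p(x))$. Both maps have derivatives $\lesssim1$. By (4), the first and second derivatives of $c$ are tame. The matrix

$$W_a=\operatorname{diag}\big(a\nabla^2h(u'),\,-\nabla^2h(u'')\big)+c_{uu}$$

may be large, but its increments are $\lesssim\omega(\|x-x'\|)$. From (5) and the identity $W^{-1}-\widetilde W^{-1}=W^{-1}(\widetilde W-W)\widetilde W^{-1}$, we see that $W_a^{-1}$ is tame.

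By (6), $D\Psi_a$ and $D^2\Psi_a$ are tame, and so is $\Psi_1=br^2/400$. The product rule and (3) then show that $D\Theta$ and $D^2\Theta$ are tame. The lower bound on $|\Theta_r|$ makes $1/\Theta_r$ tame as well. With $P=Dp$, we have

$$\nabla r=-\Theta_x/\Theta_r,\qquad\nabla^2r=-P^T(D^2\Theta)P/\Theta_r,$$

$$\nabla\psi=P^T\nabla\Psi_2,\qquad\nabla^2\psi=P^T(D^2\Psi_2)P+(\partial_r\Psi_2)\nabla^2r .$$

Hence $\nabla r$, $P$, $\nabla^2r$, $\nabla\psi$ and $\nabla^2\psi$ are tame in turn. This proves (10) and (11).

*Step 3: passage across $Z$.* Let $\bar x\in Z$ and $d=\|x-\bar x\|\to0$. If $x\notin Z$, then by (9) both components of $u_2(p(x))$ lie within $51d$ of $\bar x$. Consequently

$$\psi(x)-\psi(\bar x)=2\big(h(u')-h(\bar x)\big)-\big(h(u'')-h(\bar x)\big)+c=O(d^2),$$

where the constant may depend on $h$ and $\bar x$. The bound $O(d^2)$ also holds for $x\in Z$. Thus $\psi$ is differentiable at $\bar x$ and $\nabla\psi(\bar x)=0$. By (9) and (10), $\nabla\psi(x)=o(d)$, so $\nabla^2\psi(\bar x)$ exists and is zero. In particular, $\|\nabla^2\psi(x)\|\lesssim\omega(r(x))$ on all of $\mathbb R^n$.

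Now take any two points with $t=\|x-x_0\|>0$. If $t\le r(x_0)/(2L)$, then (11) applies. Otherwise $r(x_0)$ and $r(x)$ are both at most $3Lt$, so both Hessians of $\psi$ have norm $\lesssim\omega(t)$. Hence $\psi\in C^2(\mathbb R^n)$ and $[\psi]_\omega\lesssim1$. ∎

## 4 The lower bound

We first adapt Theorem 1 to the convexity bounds and to the extra point $\hat x$.

**Lemma 3** *There is an absolute constant $C_1\ge1$ such that, for every $h\in\mathcal H$ with $\nabla h=0$ on $X$, some $\tilde h\in C_1\mathcal H$ satisfies $\tilde h=0$ and $\nabla\tilde h=0$ on $X$, and $\Lambda(\tilde h)=\Lambda(h)$.*

*Proof* The function $\omega_1=\min(\omega,2\Delta)$ is a modulus, and $[h]_{\omega_1}\le1$. Let $\psi$ be given by Theorem 1 for $\omega_1$.

Suppose that $d=\operatorname{dist}(\hat x,X)>0$. Comparison with the nearest point of $X$ gives $\|\nabla\psi(\hat x)\|\lesssim d\,\omega_1(d)$ and $\|\nabla^2\psi(\hat x)\|\lesssim\omega_1(d)$. Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$, and define

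$$\beta(\hat x+\xi)=\chi(\|\xi\|^2/d^2)\Big(\nabla\psi(\hat x)^T\xi+\tfrac12\xi^T\nabla^2\psi(\hat x)\xi\Big).$$

This function vanishes near $X$, and it satisfies $\|D^2\beta\|\lesssim\omega_1(d)$ and $\|D^3\beta\|\lesssim\omega_1(d)/d$. Since $\omega_1(d)\min(1,t/d)\le\omega_1(t)$, we get $[\beta]_{\omega_1}\lesssim1$. If $\hat x\in X$, take $\beta=0$.

In both cases $\Lambda(\psi-\beta)=0$ and $[\psi-\beta]_{\omega_1}\le C'$ for an absolute constant $C'$. The Hessian of $\psi-\beta$ vanishes on $X$, so its norm is everywhere at most $2C'\Delta$. The function $\tilde h=h-\psi+\beta$ has the required properties, with $C_1=1+2C'$. ∎

In an optimization method the set $X$ depends on $f$, so we also want a statement about the data actually observed. For $f\in\mathcal F$ and a proposed estimate $\widehat\Lambda$, let $\Gamma_g$ be the supremum of $N(\Lambda(\hat f)-\widehat\Lambda)$ over all $\hat f\in\mathcal F$ that have the same gradients as $f$ on $X$. Define $\Gamma_{fg}$ by requiring the same values as well. These are the best error bounds that the two kinds of data can certify.

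**Theorem 2** *There is an absolute constant $C$ such that the following hold for every $n$, every class $\mathcal F$ in Assumption 1, every nonempty finite set $X$, every point $\hat x$ and every seminorm $N$.*

*(a) $e_g/C\le e_{fg}\le e_g$.*

*(b) If $f\in f_c+\frac12\mathcal H$, then $\Gamma_g/C\le\Gamma_{fg}\le\Gamma_g$ for every estimate $\widehat\Lambda$.*

*Proof* The right-hand inequalities are immediate. Lemma 3 gives $d_g\le C_1d_{fg}$, and Lemma 1 then gives $e_g\le2C_1e_{fg}$.

For (b), let $\hat f\in\mathcal F$ have the same gradients as $f$ on $X$. Then $\hat f-f\in\frac32\mathcal H$. By Lemma 3, some $\tilde h\in\frac32C_1\mathcal H$ has zero values and gradients on $X$ and satisfies $\Lambda(\tilde h)=\Lambda(\hat f-f)$. The function $f^\sharp=f+\tilde h/(3C_1)$ belongs to $\mathcal F$ and has the same values and gradients as $f$ on $X$. Since

$$\Lambda(\hat f)-\widehat\Lambda=3C_1\big(\Lambda(f^\sharp)-\widehat\Lambda\big)-(3C_1-1)\big(\Lambda(f)-\widehat\Lambda\big),$$

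we obtain $\Gamma_g\le6C_1\Gamma_{fg}$. Take $C=6C_1$. ∎

Part (b) applies to the choice of the next iterate. Take $\widehat\Lambda=0$ and let $N$ be the norm of the gradient component. For $f\in f_c+\frac12\mathcal H$, and at any trial point $\hat x$, the stored function values then improve the certified bound on $\|g(\hat x)\|$ by at most the factor $C$. This factor is independent of the condition number $M_2/M_1$.

Theorem 2 does not extend to Hölder continuous third derivatives. Take class (a) with $\omega(t)=t$, and require in addition that $D^3f$ be $\alpha$-Hölder continuous with constant 1, where $0<\alpha\le1$. Consider the estimation of $s^TG_ks$ from $X=\{x_{k-1},x_k\}$. The cubics (2) remain admissible, so $e_g\ge\|s\|^3/2$. For $t=3$ the kernel in (1) has integral zero, so $e_{fg}\lesssim\|s\|^{3+\alpha}$; this is the effect found in [16]. The ratio $e_g/e_{fg}$ is therefore unbounded as $s\to0$.

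## 5 Explicit constants

We have not tracked the constant in Theorem 2. For Lipschitz Hessians, simpler constructions give explicit values in the following cases. The Lipschitz constant is normalized to 1, which does not affect the ratios.

**Theorem 3** *Let $\mathcal F$ be class (a) with $\omega(t)=t$. Let $X$ be any nonempty finite set, and let $N=|\ell|$, where $\ell$ is a linear functional of the Hessians on $X$.*

*(a) If $\ell$ involves only the Hessian at one point $x_k\in X$, then $e_g\le60\,e_{fg}$ in every dimension.*

*(b) If in addition $n=1$, then $e_g\le2\,e_{fg}$.*

*(c) If $n=1$ and $\ell$ is arbitrary, then $e_g\le e_{fg}/\kappa$, where $\kappa=1-4\sin(\pi/18)$, so that $1/\kappa=3.274\ldots$*

*The constants in (b) and (c) are best possible.*

*Proof* By Lemma 1, it suffices to compare $d_g$ with $d_{fg}$. Let $h\in\mathcal H$ satisfy $\nabla h=0$ on $X$.

*Part (a).* The case $n=1$ is covered by (b), so let $n\ge2$. We may assume that $x_k=0$ and $h(0)=0$. Write $A=\nabla^2h(0)=J|A|$, where $J$ is symmetric, orthogonal and commutes with $A$. The remainder $R(u)=\nabla h(u)-Au$ satisfies $\|R(u)\|\le\|u\|^2/2$ and $\|DR(u)\|\le\|u\|$. For $r=\|x\|>0$, put

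$$\Phi(x,u)=h(u)+\tfrac52\,r\,v^TJv,\qquad v=u-x,\qquad S=5r(|A|+5rI)^{-1}.$$

Then $0\prec S\preceq I$, and stationarity of $\Phi$ in $u$ is equivalent to

$$u=Sx-SJR(u)/(5r).$$

On the ball $\|u\|\le1.13r$, the last term has norm less than $0.13r$ and Lipschitz constant at most $0.226$. There is thus a unique stationary point $u(x)$ in this ball, and it is interior. By the implicit function theorem it is $C^1$, with a locally Lipschitz derivative. Since $\|I-S\|\le1$ and $\|S(I-S)\|\le1/4$,

$$\|v\|\le1.13r,\qquad\|Sv\|\le0.38r .$$

Define $\psi(x)=\Phi(x,u(x))$ and $\psi(0)=0$. The stationarity equation gives $Au=O(r^2)$, and hence $\psi(x)=O(r^3)$. At a nonzero point of $X$ we have $u(x)=x$, so $\psi=h$ and $\nabla\psi=0$ there.

Move $x$ with unit velocity $\xi$ along a line that avoids $0$. Differentiating the equation $\nabla h(u)+5rJv=0$ gives

$$\dot u=S\xi-(\dot r/r)Sv-SJ\,DR(u)\,\dot u/(5r),\qquad\dot v=\dot u-\xi .$$

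Both $\|\dot u\|$ and $\|\dot v\|$ are at most $1.38+0.226\|\dot u\|$, and so both are at most $1.79$.

With $\eta=(\xi,\dot u)$ we have $\ddot\psi=\eta^T(D^2\Phi)\eta$, and the $u$-component of $(D^2\Phi)\eta$ vanishes. The terms containing $\ddot u$ therefore drop out of the next derivative. Almost everywhere on the line,

$$\dddot\psi=\dot u^T\Big(\frac d{dt}\nabla^2h(u)\Big)\dot u+\frac52\Big(\dddot r\,v^TJv+6\ddot r\,v^TJ\dot v+6\dot r\,\dot v^TJ\dot v\Big).$$

Put $\nu=|\dot r|\le1$. Then $\ddot r=(1-\nu^2)/r$ and $|\dddot r|=3\nu(1-\nu^2)/r^2$. Using $\nu(1-\nu^2)\le0.385$, we find

$$|\dddot\psi|\le1.79^3+\tfrac52\big(1.48+12.14(1-\nu^2)+19.23\,\nu\big)<59 .$$

Every third difference of $\psi$ with step $\xi$ is thus at most $59\|\xi\|^3$ in absolute value. By continuity, this includes lines through $0$. The mollifications $\psi_\varepsilon$ therefore satisfy $|D^3\psi_\varepsilon[\xi,\xi,\xi]|\le59\|\xi\|^3$. By Banach's theorem [1], the norm of a symmetric multilinear form on a Euclidean space equals its maximum absolute value on equal unit arguments. Hence $\|D^3\psi_\varepsilon\|\le59$, and in the limit $\psi$ has a 59-Lipschitz Hessian.

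Since $\psi=O(r^3)$, its gradient and Hessian vanish at $0$. The function $(h-\psi)/60$ belongs to $\mathcal H$, has zero values and gradients on $X$, and has Hessian $A/60$ at $0$. This proves (a).

*Preparation for (b) and (c).* We construct a function $\tilde h\in\mathcal H$ with $\tilde h=\tilde h'=0$ on $X$ and with prescribed values of $\tilde h''$ on $X$. It suffices to do this between consecutive points, and to extend quadratically beyond the extreme points. A translation and a scaling $h\mapsto\lambda^{-3}h(\lambda\,\cdot)$ reduce each interval to $[-1,1]$.

If $h'(\pm1)=0$ and $\varphi=h'''$, then, with integrals over $[-1,1]$,

$$h''(1)-h''(-1)=\int\varphi,\qquad h''(1)+h''(-1)=\int\tau\varphi,\qquad h(1)-h(-1)=-\frac12\int(1-\tau^2)\varphi .$$

Conversely, every measurable $\varphi$ with $|\varphi|\le1$ arises from such a function with $h(-1)=0$. Let $P_g$ be the set of all pairs $(\int\varphi,\int\tau\varphi)$ with $|\varphi|\le1$. Let $P_{fg}$ be the subset obtained under the further condition $\int(1-\tau^2)\varphi=0$. Both sets are convex and symmetric in both axes.

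If $(2\sigma,\delta)\in P_g$, then $|\sigma|\le1$ and

$$\pm\delta=\int(\sigma\pm\tau)\varphi-2\sigma^2\le1-\sigma^2. \tag{12}$$

Now take $\varphi=-1$ on a subinterval of length $l$ and midpoint $\mu$, and $\varphi=1$ elsewhere. This shows that

$$(2-2l,\,-2l\mu)\in P_{fg}\qquad\text{whenever}\qquad l\,(1-\mu^2-l^2/12)=2/3. \tag{13}$$

The condition says that the integral of $1-\tau^2$ over the subinterval is $2/3$. Such subintervals slide continuously from $[-1,0]$ to $[0,1]$, so $-2l\mu$ takes every value in $[-1,1]$.

*Part (b).* Number the points of $X$ as $t_0<t_1<\cdots$ and prescribe $\tilde h''(t_i)=(-1)^ih''(t_i)/2$. This is possible provided that $(2\sigma,\delta)\in P_g$ implies $(\delta/2,\sigma)\in P_{fg}$. Choose the subinterval in (13) with $-2l\mu=\sigma$. Then $\sigma^2=4l^2-l^4/3-8l/3$, and so

$$2-2l-\frac{1-\sigma^2}{2}=\frac{(1-l)^2(9-2l-l^2)}{6}\ge0,$$

because $l\le2$. By (12), $|\delta|/2\le2-2l$. Symmetry and convexity give $(\delta/2,\sigma)\in P_{fg}$, which proves (b). The constant is attained for two points, by (2) and by (1) with $t=2$.

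*Part (c).* Prescribe $\tilde h''=\kappa h''$ on $X$, which requires $\kappa P_g\subset P_{fg}$. For $\mu=0$, condition (13) reads $l^3-12l+8=0$. Its root in $[0,2]$ is $l_0=4\sin(\pi/18)$. Thus $P_{fg}$ contains $(\pm2\kappa,0)$, as well as $(0,\pm1)$. By (12) and $\kappa<1/2$, we have $|\sigma|+\kappa|\delta|\le1$. Hence $(2\kappa\sigma,\kappa\delta)$ lies in the convex hull of these four points, which proves (c).

For sharpness, take $X=\{-1,1\}$ and the functional $f''(1)-f''(-1)$. Then $d_g=2$. If $\int(1-\tau^2)\varphi=0$, then

$$\int\varphi=\int\Big(1-\frac{1-\tau^2}{1-l_0^2/4}\Big)\varphi .$$

The weight is negative exactly for $|\tau|<l_0/2$. The integral is therefore largest for the function $\varphi$ in (13) with $\mu=0$, and $d_{fg}=2\kappa$. ∎

## 6 Conclusion

We have shown that, when the Hessian has a prescribed concave modulus of continuity, function values improve the best worst-case curvature estimate by at most an absolute constant factor. The bound holds for every memory, every dimension and every position of the stored points. For Lipschitz Hessians in one variable, no set of points allows a gain larger than two at the current iterate, and the equation used in [2] already achieves this gain.

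These results compare the information in two kinds of data at given points. They do not limit the cost of extracting that information, and they do not bound iteration counts, since constant gains can accumulate over a run. The best constant in Theorem 3(a), taken over all dimensions, lies between 2 and 60, and we have not determined it.
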